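# Dynamic Sparsifiers for Arbitrary Kernel Graphs: Stars Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel $\mathsf K$ turns a set of $n$ points into a weighted graph, and updating one point changes up to $n$ edges. We determine, for every symmetric nonnegative kernel, how many edges of a $(1\pm\epsilon)$-spectral sparsifier must change. Call a star *dominant* if each leaf has more weight to the center than to all other leaves together, and let $s$ be the largest number of leaves of such a star. Then $\Omega(\min\{s,n\})$ changes per update are necessary, and $O(\epsilon^{-2}\min\{s,n\}\log^2 n)$ suffice against an oblivious adversary.

We also reduce the maintenance of a sparsifier, for any kernel, to a problem resembling nearest neighbor search. This gives a dichotomy for semialgebraic kernels on $\mathbb R^d$: either updates force $\Omega(n)$ changes, or they can be handled with polylogarithmically many changes in time $n^{1-1/d+\delta}$ for any $\delta>0$. It also determines, up to logarithmic factors, the optimal update time of every multiplicatively Lipschitz kernel in logarithmic dimension.

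## 1 Introduction

Kernel methods describe data through pairwise similarities. A point set $P$ and a symmetric function $\mathsf K\ge 0$ define the *kernel graph* $G(P)$, in which the pair $xy$ has weight $\mathsf K(x,y)$. Spectral clustering, semi-supervised learning and $N$-body simulation all compute with such graphs. The graph is dense, so one would like to keep only a spectral sparsifier. When a point moves, however, all of its edges change, and dynamic sparsifiers that process one edge at a time [ADK+16] spend $\Omega(n)$ time.

Cao, Deng, Jin, Li, Song, Sun and Weinstein [CDJ+22] posed the problem of doing better. Building on the static algorithm of [ACSS20], they proposed a data structure for kernels $f(\|x-y\|_2)$ with $f$ multiplicatively Lipschitz. The applications reach beyond this class. The Gaussian kernel is not multiplicatively Lipschitz, and the $N$-body kernel that motivates [CDJ+22] is not a function of the distance. Their method uses smoothness, but it is not clear that the problem needs it. We ask:

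> *Which property of a kernel decides whether its sparsifier can absorb the move of a point with few changes, and in sublinear time?*

To our knowledge this question has not been studied, and no sublinear bound has been published outside the Lipschitz class. We show that smoothness is neither necessary nor sufficient. The answer is one combinatorial parameter, the *star number*.

Our main tool is a way to sample edges by their leverage scores while looking only at random subsets of the *points*. It never estimates a leverage score or a degree.

### 1.1 Model

A kernel is a symmetric nonnegative function on pairs of distinct elements of an arbitrary set $X$.

**Definition 1.1 (Dynamic sparsifier).** A set $P\subseteq X$ starts empty and never has more than $n$ points. It changes by $\text{Insert}(x)$ and $\text{Delete}(x)$, and a move is one of each. Given $\epsilon\in(0,0.1)$, a dynamic sparsifier explicitly maintains a graph $H$ on $P$ such that, with high probability,
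$$(1-\epsilon)L_{G(P)}\preceq L_H\preceq(1+\epsilon)L_{G(P)}.$$
Its *recourse* is the number of edges added, removed or reweighted per update.

The update sequence is fixed in advance. We assume it has length $\mathrm{poly}(n)$, since restarting periodically preserves amortized bounds.

**Definition 1.2 (Star number).** Distinct points $x,y_1,\dots,y_k$ form a *dominant star* with center $x$ and $k$ leaves if
$$\sum_{j\ne i}\mathsf K(y_i,y_j)<\mathsf K(x,y_i)\qquad\text{for all } i.$$
The *star number* $s=s(\mathsf K)$ is the supremum of such $k$.

Our fast algorithms access the kernel through the following search problem.

**Definition 1.3 (Pivot oracle).** Let $t\ge1$ and $x\notin Y$. A set $Z\subseteq Y$ is a set of *$t$-pivots* for $x$ if every $y\in Y\setminus Z$ with $\mathsf K(x,y)>0$ has some $z\in Z$ with
$$\min\{\mathsf K(x,z),\mathsf K(z,y)\}\ge \mathsf K(x,y)/t.$$
A *$(k,t)$-pivot oracle of cost $T$* maintains $Y$ under insertions and deletions, and returns at most $k$ such pivots for any query $x$. It is always correct. It takes expected amortized time $T$ per operation, even when operations depend on earlier answers.

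## 2 Our Results

Our first result makes no assumption on the kernel.

**Theorem 2.1 (Informal version of Theorem C.1).** *For every kernel, the optimal recourse is $\min\{s,n\}$, up to a factor $O(\epsilon^{-2}\log^2 n)$.*

So for a fixed kernel and fixed $\epsilon$, the recourse is either $O(\log^2n)$ or $\Omega(n)$. Section C.4 verifies these examples.

| Kernel | Star number |
|---|---|
| Any $0/1$ kernel | Number of leaves of the largest induced star |
| Nonincreasing function of the distance in $\mathbb R^d$ | At most $2^{O(d)}$ |
| Gaussian in $\mathbb R^d$ | $2^{\Theta(d)}$ |
| Squared distance | $\infty$ |
| The $N$-body kernel of [CDJ+22], $d\ge2$ | $\infty$ |

The algorithm behind Theorem 2.1 takes polynomial time per update. Our second result gives fast algorithms.

**Theorem 2.2 (Informal version of Theorem E.1).** *For every kernel, a $(k,t)$-pivot oracle of cost $T$ yields a dynamic sparsifier with maximum degree $\tilde O(\epsilon^{-2}tk)$ and update time $\tilde O(\epsilon^{-2}tk(T+k))$. If $s$ is finite, pivots with $k=t=s$ always exist.*

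Because degrees are small, the whole vector $L_Hv$ can also be maintained under point updates and sparse updates to $v$, where [CDJ+22] maintain a sketch of it.

A kernel is *semialgebraic* if its graph is defined by finitely many polynomial inequalities. This covers rational functions, roots, thresholds and piecewise combinations of them, radial or not.

**Theorem 2.3 (Informal version of Theorem F.1).** *A semialgebraic kernel on $\mathbb R^d$ has a dynamic sparsifier with sublinear update time if and only if its star number is finite. In that case one can achieve recourse $\tilde O(\epsilon^{-2})$ and update time $O(\epsilon^{-2}n^{1-1/d+\delta})$ for any $\delta>0$.*

Finally, we return to the class studied in [CDJ+22].

**Theorem 2.4 (Informal version of Theorem G.1).** *Let $f$ be multiplicatively Lipschitz, and let $\Gamma$ be the maximum of $f(r')/f(r)$ over allowed distances $r\le r'$. In dimension $C\log n\le d\le\mathrm{polylog}(n)$, the optimal update time for $f(\|x-y\|_2)$ is $\tilde\Theta(\min\{\Gamma,n\})$.*

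For $f(r)=r^2$ and aspect ratio at most $2\sqrt n$, one move can force $\Omega(n)$ changes. Hence the $n^{o(1)}$ bound stated in [CDJ+22, Theorem 2.1] needs an additional hypothesis, and Theorem 2.4 identifies it as $\Gamma=n^{o(1)}$.

**Roadmap.** Section 3 outlines the arguments and Section 4 concludes. Related work and complete proofs are in the Appendix.

## 3 Technical Overview

### 3.1 Notations

The edges of $G(P)$ are the pairs $e=xy$ with $w_e:=\mathsf K(x,y)>0$. We write $L_G$ for the Laplacian, $\tau_e$ for the leverage score of $e$, and $\|\cdot\|$ for the spectral norm. A *$p$-random subset* keeps each element independently with probability $p$. Logarithms are binary, and $\tilde O$ hides powers of $\log n$. High probability means $1-n^{-c}$ for any fixed $c$, and $C$ is a sufficiently large constant. We assume $t,1/\epsilon\le\mathrm{poly}(n)$. Evaluating $\mathsf K$ takes unit time, except in Section G.

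### 3.2 Stars Determine the Recourse

Removing the center of a dominant star more than halves the degree of every leaf. The sparsifier must therefore change at every leaf.

Conversely, inserting $x$ changes all leverage scores by a total of at most twice the leverage of the edges at $x$. If this leverage is large, many edges at $x$ lie in few triangles of comparable weight. A random subset of their endpoints then contains a large dominant star.

### 3.3 Sampling Edges by Sampling Points

Standard sparsifiers repeatedly set aside the important edges and keep a random half of the others. A random set of edges has no geometry, so we cannot search it. We instead split the *points* at random into halves, quarters and so on. An edge survives each split with probability $1/2$, and each part is again a kernel graph.

Within random subsets of the parts we look only for *near-bridges*, which are edges with no good detour. An edge first reported at depth $i$ has its weight multiplied by $2^i$. This rule is unbiased. We show that a surviving edge is reported by the time $2^i$ reaches about $1/\tau_e$. The edges are not sampled independently, so we prove concentration with a matrix martingale that reveals one point at a time.

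### 3.4 Finding Near-Bridges

If $y$ is not a pivot of $x$, the edge $xy$ has a detour through a pivot. So it suffices to report the edges from points to their pivots. The difficulty is that deleting a popular pivot invalidates many queries. Following work on dynamic closest pairs [Epp95, Cha20b], we withdraw a point once it has been chosen too often and make it issue a query of its own.

## 4 Conclusion

The star number determines the recourse of dynamic spectral sparsification for every kernel. For semialgebraic kernels it also decides whether sublinear update time is possible. Our upper bounds assume an oblivious adversary, our time bounds are amortized, and we have not optimized logarithmic factors. We do not know whether Theorem 2.1 holds against an adaptive adversary.

## References

- [ABM25] E. Anand, J. van den Brand, R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240.
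- [ACSS20] J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
- [ADK+16] I. Abraham, D. Durfee, I. Koutis, S. Krinninger, R. Peng. On fully dynamic graph sparsifiers. FOCS 2016.
- [AMS13] P. Agarwal, J. Matoušek, M. Sharir. On range searching with semialgebraic sets II. SIAM J. Comput., 2013.
- [arX26a] Adaptive sparsifier revisited: $(1\pm\epsilon)$-approximate, fast, and simple. arXiv:2612.15095.
- [arX26b] Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247.
- [BIK+22] A. Bakshi, P. Indyk, P. Kacham, S. Silwal, S. Zhou. Sub-quadratic algorithms for kernel matrices via kernel density estimation. arXiv:2212.00642.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- [CDJ+22] Y. Cao, Y. Deng, W. Jin, X. Li, Z. Song, X. Sun, O. Weinstein. Dynamic kernel graph sparsifiers. arXiv:2211.14825.
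- [Cha98] T. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.
- [Cha02] T. Chan. Closest-point problems simplified on the RAM. SODA 2002.
- [Cha20a] T. Chan. Dynamic geometric data structures via shallow cuttings. Discrete Comput. Geom., 2020.
- [Cha20b] T. Chan. Dynamic generalized closest pair: revisiting Eppstein's technique. SOSA 2020.
- [CKL22] Y. Chen, S. Khanna, H. Li. On weighted graph sparsification by linear sketching. FOCS 2022.
- [DK11] M. Dinitz, R. Krauthgamer. Fault-tolerant spanners: better and simpler. PODC 2011.
- [Epp95] D. Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. Discrete Comput. Geom., 1995.
- [FKN21] A. Filtser, M. Kapralov, N. Nouri. Graph spanners by sketching in dynamic streams and the simultaneous communication model. SODA 2021.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
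- [KP12] M. Kapralov, R. Panigrahy. Spectral sparsification via random spanners. ITCS 2012.
- [KPPS17] R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA 2017.
- [KX16] I. Koutis, S. C. Xu. Simple parallel and distributed algorithms for spectral graph sparsification. ACM Trans. Parallel Comput., 2016.
- [LMS25] S. Laenen, P. Macgregor, H. Sun. Dynamic similarity graph construction with kernel density estimation. ICML 2025.
- [PT12] R. Pagh, C. Tsourakakis. Colorful triangle counting and a MapReduce implementation. Inf. Process. Lett., 2012.
- [Qua21] K. Quanrud. Spectral sparsification of metrics and kernels. SODA 2021.
- [SS11] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
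- [Yao82] A. Yao. On constructing minimum spanning trees in $k$-dimensional spaces and related problems. SIAM J. Comput., 1982.

# Appendix

**Roadmap.** Section A discusses related work and Section B collects standard facts. Section C proves the recourse bounds. Section D reduces sparsification to finding near-bridges, and Section E finds them with pivots. Sections F and G treat semialgebraic and Lipschitz kernels.

## A Related Work

**Kernel graphs.** Static sparsifiers for kernel graphs appear in [ACSS20, Qua21, BIK+22]. The closest work to ours is [CDJ+22]. The structure of [LMS25] supports insertions and preserves cluster structure rather than the whole quadratic form. For graphs of bounded VC-dimension, [ABM25] support Laplacian queries with $\tilde O(n)$ time per vertex update.

**Dynamic sparsifiers.** Edge updates take polylogarithmic time [ADK+16], now also against adaptive adversaries [arX26a]. Charging recourse to changes in leverage scores, as we do in Section C.3, also appears in [arX26b, Section 6.2]. What Section C adds is that the star number controls these changes and gives a matching lower bound.

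**Sampling.** Sparsifiers are built from spanners of edge-sampled graphs in [KP12, KX16]. Vertex sampling is used to expose important edges in [DK11, FKN21, CKL22], and sampling edges by coloring vertices is used in [PT12]. We truncate our martingale as in [KPPS17].

**Proximity problems.** Pivots generalize the cone neighbors of [Yao82]. In Section E, the batches and reinsertions are from [Epp95], and the cap on how often a point is chosen follows [Cha20b].

## B Preliminary

**Fact B.1 (Electrical networks).** The effective conductance between $x$ and $y$ is $\min\{\phi^\top L_G\phi:\phi_x-\phi_y=1\}$. It does not decrease when edges or vertices are added. It is at least the sum of the conductances of any internally disjoint $x$–$y$ paths. For an edge $e=xy$ it equals $w_e/\tau_e$. Moreover, $\sum_e\tau_e=\operatorname{rank}L_G$.

**Fact B.2 (Leverage score sampling [SS11, Tro12]).** Let $\lambda=C\epsilon^{-2}\log n$. Keep each edge independently with probability $q_e\ge\min\{1,\lambda\tau_e\}$ and give it weight $w_e/q_e$. With high probability the result is a $(1\pm\epsilon)$-spectral sparsifier.

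**Fact B.3 (Matrix Chernoff [Tro12]).** Let $X_j$ be independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le b$ and $\sum_j\mathbb E X_j\preceq I$. For $u\ge 6$, we have $\Pr[\|\sum_jX_j\|\ge u]\le n2^{-u/b}$.

**Fact B.4 (Matrix Freedman [Tro11]).** Let $X_j$ be symmetric $n\times n$ martingale differences. Suppose that always $\|X_j\|\le b$ and $\sum_j\mathbb E[X_j^2\mid\text{past}]\preceq vI$. Then some partial sum has norm at least $\epsilon$ with probability at most $2n\exp(-\epsilon^2/(2v+2b\epsilon/3))$.

## C Optimal Recourse for Every Kernel

Removing leaves keeps a star dominant. So the largest dominant star on at most $n$ points has $\bar s:=\min\{s,n-1\}$ leaves.

**Theorem C.1 (Formal version of Theorem 2.1).** *Let $\mathsf K$ be any kernel.*

- *Part 1. Every data structure that is correct with probability at least $3/4$ at each time has expected amortized recourse at least $\bar s/4$. If only moves are allowed, it has expected amortized recourse at least $(\bar s-2)/4$.*
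- *Part 2. There is a dynamic sparsifier with polynomial update time that has $O(\epsilon^{-2}n\log n)$ edges with high probability and expected recourse $O(\epsilon^{-2}\bar s\log^2n)$ in every update.*

### C.1 Lower Bound

*Proof of Part 1.* A sparsifier preserves each weighted degree within $1\pm0.1$. So if the degree of a vertex in $G(P)$ drops by a factor greater than $11/9$, some edge of $H$ at that vertex changes.

Take a dominant star $x,y_1,\dots,y_{\bar s}$ and put $a_i=\mathsf K(x,y_i)$. Deleting $x$ lowers the degree of $y_i$ from $a_i+\delta_i$ to some $\delta_i<a_i$. An edge touches at most two leaves, so at least $\bar s/2$ edges change.

For moves, note that $\sum_i\sum_{j\ne i}\mathsf K(y_i,y_j)/a_i<\bar s$. Hence some $j$ has $\sum_{i\ne j}\mathsf K(y_i,y_j)/a_i<1$, and all but at most one $i\neq j$ have $\mathsf K(y_i,y_j)<a_i/2$. Start from the star without $y_j$ and move $x$ to $y_j$. For each such $i$, the degree of $y_i$ drops from $a_i+\delta_i'$ to less than $a_i/2+\delta_i'$, where $\delta'_i<a_i$. This is a factor greater than $4/3$, so at least $(\bar s-2)/2$ edges change.

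In both cases, perform and undo the update indefinitely. Any two consecutive outputs are both correct with probability at least $1/2$. ∎

### C.2 The Leverage at a Point

**Lemma C.2.** *If $|P|\le n$ and $x\in P$, then $\sum_y\tau_{xy}\le(8+32\lceil\log n\rceil)\,\bar s$.*

*Proof.* Order the neighbors $y$ of $x$ by nonincreasing $a_y:=\mathsf K(x,y)$. Put
$$c_{yz}=\min\Big\{1,\frac{\mathsf K(y,z)}{\min\{a_y,a_z\}}\Big\},\qquad h_y=\sum_{z\text{ before }y}c_{yz}\le n.$$
If $z$ is before $y$, the path $x,z,y$ has conductance at least $\frac12\min\{a_z,\mathsf K(z,y)\}\ge\frac12a_yc_{yz}$. Fact B.1 gives
$$\tau_{xy}\le\frac1{1+h_y/2}.$$

For $h\ge1$ let $Y=\{y:h_y\le h\}$. We claim that $|Y|\le8h\bar s$. The values $c_{yz}$ over pairs in $Y$ sum to at most $h|Y|$. Take a $q$-random subset $Y'$ of $Y$ with $q=1/(4h)$, and discard each $y\in Y'$ with $\sum_{z\in Y'\setminus\{y\}}c_{yz}\ge1$. In expectation at most $2q^2h|Y|=q|Y|/2$ points are discarded. So some outcome leaves at least $|Y|/(8h)$ points.

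Between remaining points we have $c_{yz}<1$, and therefore $\mathsf K(y,z)\le c_{yz}a_y$. Summing over $z$ shows that they are the leaves of a dominant star centered at $x$. This proves the claim.

The neighbors with $h_y\le1$ thus contribute at most $8\bar s$. For $1\le j\le\lceil\log n\rceil$, those with $2^{j-1}<h_y\le2^j$ contribute at most $8\cdot2^j\bar s\cdot4/2^j=32\bar s$. ∎

### C.3 Upper Bound

*Proof of Part 2.* When an edge $e$ is created, draw independent uniform $u_e,\theta_e\in[0,1]$. After each update, compute $p_e=\min\{1,\lambda\tau_e\}$. Round $p_e$ up to the set $\{2^{j+\theta_e}:j\in\mathbb Z\}$, and let $q_e$ be the minimum of the result and $1$. Keep $e$, with weight $w_e/q_e$, if $u_e\le q_e$.

**Correctness.** Since $p_e\le q_e\le2p_e$, Fact B.2 applies for every value of the $\theta_e$. The size bound follows from $\sum_eq_e\le2\lambda n$ and a Chernoff bound.

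**Recourse.** Suppose $p_e$ changes between the values $p\ge p'$, where $p'=0$ for an absent edge. The rounded values differ with probability at most $\min\{1,\log(p/p')\}$. Even then, $H$ changes at $e$ only if $u_e\le2p$. So it changes with probability at most
$$2p\min\{1,\log(p/p')\}\le4(p-p').$$
The expected recourse is therefore at most $4\lambda\sum_e|\Delta\tau_e|$, where $\Delta\tau_e$ is the change in $\tau_e$.

Inserting $x$ does not increase the leverage of any old edge, and does not decrease $\sum_e\tau_e=\operatorname{rank}L_G$. So the old edges lose at most $\sum_y\tau_{xy}$ in total, and $\sum_e|\Delta\tau_e|\le2\sum_y\tau_{xy}$. A deletion is the reverse of an insertion. Lemma C.2 finishes the proof. ∎

### C.4 Examples

For a $0/1$ kernel, a star is dominant exactly when it is an induced star.

Let $\kappa_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $1$. The standard volume bounds give $\kappa_d=2^{\Theta(d)}$. Suppose $\mathsf K$ is a nonincreasing function of the distance. In a dominant star, $y_iy_j$ is then the strictly longest side of the triangle $xy_iy_j$. The angle at $x$ exceeds $60^\circ$, so $s\le\kappa_d$. For the Gaussian, take the origin together with $\kappa_d$ such vectors scaled by a large factor. This star is dominant, so $s=\kappa_d$.

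For the squared distance, any leaves form a dominant star with a sufficiently distant center. With unit masses, the $N$-body kernel is a multiple of $|x_1-y_1|/\|x-y\|_2^3$. Any leaves on the hyperplane where the first coordinate is zero form a dominant star with a center off it.

## D From Near-Bridges to Sparsifiers

### D.1 Definitions

**Definition D.1 (Finder).** An edge $e=xy$ of $G(S)$ is a *$t$-near-bridge* if the effective conductance between $x$ and $y$ in $G(S)-e$ is less than $w_e/t$. A *$t$-finder* maintains, under insertions and deletions of points of $S$, a set of pairs of $S$ that contains every $t$-near-bridge.

**Theorem D.2.** *Let $t\ge1$. Suppose $\mathsf K$ has a $t$-finder with expected amortized time $U$, amortized recourse $r$ and maximum degree $\Delta$. Then for some $Q=O(\epsilon^{-2}t\log^6n)$, it has a dynamic sparsifier with expected amortized time $O(Q(U+(r+1)\log n))$, amortized recourse $Qr$ and maximum degree $Q\Delta$.*

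### D.2 The Data Structure

Let $m=\lceil C\log n\rceil$ and $R=\lceil75\,t\,m^3/\epsilon^2\rceil$. We run $R$ independent repetitions of the following.

> **Members.** Each point $x$ has independent uniform signs $\sigma_1(x),\dots,\sigma_m(x)\in\{\pm1\}$ and colors $g_1(x),\dots,g_{2m^2}(x)\in[m]$. For $0\le i<m$, a *level-$i$ class* consists of the points with a given sequence of first $i$ signs. For each class, index $j$ and color $c$, one finder runs on the points of the class with $g_j=c$. It is created when first needed.
>
> **Insert$(x)$.** Draw fresh signs and colors for $x$, and insert it into its $2m^3$ finders.
>
> **Delete$(x)$.** Delete $x$ from these finders.
>
> **Output.** A pair $e$ is *selected at level $i$* if a finder of a level-$i$ class currently reports it. Its multiplier is $2^i$ for the least such $i$, and $0$ if there is none.

Let $\mu_e^\rho$ be the multiplier in repetition $\rho$. The weight of $e$ in $H$ is $w_e\cdot\frac1R\sum_\rho\mu^\rho_e$.

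For the analysis, fix a time and let $G=G(P)$. For an edge $e$, let $i_e$ be the least integer with $2^{i_e}\tau_e\ge15t$. Note that $i_e>0$.

### D.3 Edges Are Selected in Time

**Lemma D.3.** *Let $\mathcal A$ be a family of sets closed under taking supersets. Let $W$ be a $p$-random set, $0<p<1$, with $\Pr[W\in\mathcal A]\le1/15$. Let $\pi(W)$ be the probability that a $(1/m)$-random subset of $W$ lies in $\mathcal A$. Then $\Pr[\pi(W)>1/2]\le2^{-m}$.*

*Proof.* Generate $W$ as the union of independent $p'$-random sets $W_1,\dots,W_m$, where $(1-p')^m=1-p$. Let $N$ be the number of $j$ with $W_j\in\mathcal A$. Each $W_j$ lies in $\mathcal A$ with probability at most $1/15$, so $\mathbb E\,16^N\le2^m$.

Given $W$, each $W_j$ is a $(p'/p)$-random subset of $W$, and $p'/p\ge1/m$. Hence $\mathbb E[N\mid W]\ge m\pi(W)$. Jensen's inequality gives $\mathbb E\,16^{m\pi(W)}\le2^m$, and Markov's inequality gives the claim. ∎

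**Lemma D.4.** *Fix a repetition and an edge $e=xy$ with $i_e<m$. Given that $x$ and $y$ share their first $i_e$ signs, $e$ is selected at level $i_e$ with probability at least $1-2^{1-m}$.*

*Proof.* The other points of their class form a $p$-random subset $W$ of $P\setminus\{x,y\}$, with $p=2^{-i_e}$. Let $\mathcal A$ consist of the sets $W'$ such that $e$ is not a $t$-near-bridge of $G(W'\cup\{x,y\})$. By Fact B.1, it is closed under taking supersets.

Choose $\phi$ with $\phi_x-\phi_y=1$ and $\phi^\top L_G\phi=w_e/\tau_e$. Every edge other than $e$ has an endpoint outside $\{x,y\}$. So the expected energy of $\phi$ on $G(W\cup\{x,y\})-e$ is at most $pw_e/\tau_e$. If $W\in\mathcal A$, this energy is at least $w_e/t$. Therefore
$$\Pr[W\in\mathcal A]\le pt/\tau_e\le1/15.$$

By Lemma D.3, $\pi(W)\le1/2$ except with probability $2^{-m}$. Fix such a $W$. For each $j$ independently, with probability at least $1/(2m)$ we have $g_j(x)=g_j(y)$ and the points of $W$ with this color form a set outside $\mathcal A$. The corresponding finder must then report $e$. All $2m^2$ trials fail with probability at most $\exp(-m)$. ∎

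### D.4 Proof of Theorem D.2

**Running time.** Each update goes to $Q=2Rm^3$ finders. For each reported pair, repetition and level, a dictionary stores how many finders report the pair. One change in a finder's output then takes $O(\log n)$ time and changes at most one weight of $H$. Every edge of $H$ is reported by some finder, which gives the degree bound.

**Correctness.** Let $b_e$ be the signed incidence vector of $e$, and put
$$A_e=w_e\,L_G^{\dagger/2}b_eb_e^\top L_G^{\dagger/2}.$$
Then $\|A_e\|=\tau_e$, and $\Pi:=\sum_eA_e$ is the projection onto the range of $L_G$. We must show that $\|\frac1R\sum_{\rho,e}\mu_e^\rho A_e-\Pi\|\le\epsilon$.

*Step 1: Writing the multiplier as a sum.* In repetition $\rho$, call $e=xy$ *open at level $i$*, for $0\le i<m$, if

- $x$ and $y$ share their first $i$ signs,
- $e$ is not selected at any level up to $i$, and
- $i<i_e$.

An edge open at level $i$ is open at all earlier levels. Define
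$$\omega^\rho_e(i)=1+\sum_{l<i}\mathbf 1[e\text{ open at level }l]\;2^l\,\sigma^\rho_{l+1}(x)\,\sigma^\rho_{l+1}(y).$$
If $h$ is the last open level below $i$, then $\omega_e^\rho(i)$ equals $2^{h+1}$ when the $(h+1)$-st signs agree, and $0$ when they differ. In particular $\omega_e^\rho(i)\ge0$, and $\omega_e^\rho(i)=2^i$ when $e$ is open at level $i$.

Except with probability $3Rn^22^{-m}$, no two points share all $m$ signs in any repetition, and the selection in Lemma D.4 never fails. We claim that then $\omega_e^\rho(m)=\mu_e^\rho$.

If $e$ is never open, it is selected at level $0$, and both values are $1$. Otherwise let $h$ be its last open level. If the next signs differ, $e$ is never selected, and both values are $0$. If they agree, then $h+1<m$. Since $e$ is not open at level $h+1$, either it is selected there or $h+1=i_e$. In the second case it is also selected there. So both values are $2^{h+1}$.

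It now suffices to bound $\|M_m\|$, where
$$M_i=\frac1R\sum_{\rho,e}\omega_e^\rho(i)A_e-\Pi,\qquad M_0=0.$$

*Step 2: The martingale.* Order $P$ arbitrarily. With sums over those $x<y$ for which $xy$ is open at level $i$ in repetition $\rho$, put
$$Z_{\rho,i,y}=2^i\sum_x\sigma^\rho_{i+1}(x)A_{xy},\qquad V_{\rho,i,y}=2^i\sum_xA_{xy}.$$
Then
$$M_{i+1}-M_i=\frac1R\sum_{\rho,y}\sigma^\rho_{i+1}(y)\,Z_{\rho,i,y}.\tag{1}$$

Condition on all colors, on the internal coins of the finders, and on the signs of all deleted points. Reveal the remaining signs ordered by level, then by repetition, then by point. The whole history of a level-$i$ finder depends only on the first $i$ signs of the points. Hence $M_i$, $V_{\rho,i,y}$ and $Z_{\rho,i,y}$ are determined before $\sigma^\rho_{i+1}(y)$ is revealed. So the terms of (1) are martingale differences.

Dropping subscripts, $-V\preceq Z\preceq V$. Thus $Z=V^{1/2}BV^{1/2}$ for a symmetric $B$ with $\|B\|\le1$, and
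$$\|Z\|\le\|V\|,\qquad Z^2\preceq\|V\|\,V.\tag{2}$$
The properties of $\omega$ in Step 1 also give
$$\frac1R\sum_{\rho,y}V_{\rho,i,y}\preceq\Pi+M_i.\tag{3}$$

*Step 3: Bounding one term.* We have
$$V_{\rho,i,y}\preceq\sum_{x:\ i<i_{xy}}\mathbf 1[x,y\text{ share their first }i\text{ signs}]\;2^iA_{xy}.$$
Given only the signs of $y$, these summands are independent. Each has norm less than $15t$, and their expectations sum to at most $I$. Put $\beta=15tm$. By Fact B.3, all $\|V_{\rho,i,y}\|$ are at most $\beta$, except with probability $Rmn^22^{-m}$.

*Step 4: Concentration.* Replace a term of (1) by zero whenever $\|M_i\|>1$ or $\|V_{\rho,i,y}\|>\beta$. This condition depends only on the past, so the terms remain martingale differences. By (2), each has norm at most $\beta/R$. By (2) and (3), the squares of the terms at one level sum to at most $(2\beta/R)I$.

Apply Fact B.4 with $b=\beta/R$ and $v=2m\beta/R$. All partial sums have norm below $\epsilon$, except with probability
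$$2n\exp\big(-\epsilon^2R/(5m\beta)\big)\le2n\exp(-m).$$
If this event and the event of Step 3 both hold, induction on $i$ shows that no term was replaced. Hence $\|M_m\|<\epsilon$. Since $R\le\mathrm{poly}(n)$, the total failure probability is at most $n^{-c}$ when $C$ is large. ∎

## E From Pivots to Near-Bridges

**Theorem E.1 (Formal version of Theorem 2.2).** *Let $\mathsf K$ be any kernel.*

- *Part 1. If $1\le s<\infty$, then every $x$ has a set of at most $s$ $s$-pivots in every finite $Y\not\ni x$.*
- *Part 2. A $(k,t)$-pivot oracle of cost $T$ yields a dynamic sparsifier with maximum degree $\tilde O(\epsilon^{-2}tk)$, amortized recourse $\tilde O(\epsilon^{-2}tk^2)$ and expected amortized update time $\tilde O(\epsilon^{-2}tk(T+k))$.*

### E.1 Greedy Pivots

*Proof of Part 1.* Start with $Z=\emptyset$. Call $y\in Y\setminus Z$ *eligible* if $\mathsf K(x,y)>0$ and $\mathsf K(z,y)<\mathsf K(x,y)/s$ for all $z\in Z$. While there is an eligible point, add to $Z$ one that maximizes $\mathsf K(x,y)$.

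Let $y$ be a neighbor of $x$ that is never added, and let $z$ be the point whose addition made it ineligible. Then $\mathsf K(z,y)\ge\mathsf K(x,y)/s$. Also $\mathsf K(x,z)\ge\mathsf K(x,y)$, because $y$ was eligible when $z$ was chosen. So $Z$ is a set of $s$-pivots.

Any two points $z,z'\in Z$ satisfy $\mathsf K(z,z')<\min\{\mathsf K(x,z),\mathsf K(x,z')\}/s$. Thus $s+1$ of them would be the leaves of a dominant star, and so $|Z|\le s$. ∎

### E.2 A Finder from a Pivot Oracle

Part 2 follows from Theorem D.2 and the next lemma.

**Lemma E.2.** *A $(k,t)$-pivot oracle of cost $T$ yields a $2t$-finder with maximum degree $O(k\log^2n)$, amortized recourse $O(k^2\log^3n)$ and expected amortized time $\tilde O(k(T+k))$.*

*Proof.* We keep the oracle on the current set $S$. A query for $x$ with answer $Z$ creates a *record* $(x,Z)$, owned by $x$. The record *covers* the pair $xy$ if $y$ was in the oracle during the query. The finder reports the pairs $xz$ with $z\in Z$, over all stored records.

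Records are grouped into *batches*. A batch has a set $B\subseteq S$ and a rank between $0$ and $\ell=\lceil\log n\rceil$.

> **Build$(B)$.** Put $B_0=B$. For $j=0,1,\dots$, while $B_j\neq\emptyset$, run the following round. Query each $x\in B_j$ in turn, with $x$ temporarily out of the oracle, and store the record. Once a point has been returned $2k$ times in this round, remove it from the oracle and put it in $B_{j+1}$. Restore the removed points when the round ends.
>
> **Request$(x)$.** Build the batch $\{x\}$ with rank $0$. While two batches have the same rank $i$, discard both with their records, and build their union with rank $\min\{i+1,\ell\}$.
>
> **Insert$(x)$.** Add $x$ to the oracle and call Request$(x)$.
>
> **Delete$(z)$.** Remove $z$ from the oracle and from all batches. Discard each record in which $z$ is the owner or a pivot. Call Request on the owners of these records, other than $z$.

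**Correctness.** The records made by Build$(B)$ cover every pair $xy$ of $S$ with an endpoint in $B$. Indeed, take the last $j$ such that $B_j$ contains an endpoint, say $x$. Then $y\notin B_{j+1}$, so $y$ was in the oracle when $x$ was queried in round $j$.

After each update the following invariant holds: *for every pair of $S$, some batch contains an endpoint of the pair and stores a record covering it.* Merging two batches preserves this property for any pair that has it. An insertion establishes it for the new pairs. If a deletion discards a record covering a surviving pair, the owner is an endpoint of that pair, and its request restores the property.

Now let the edge $xy$ be covered by $(x,Z)$. All points of $Z$ are still in $S$. If $xy$ is not reported, then $y\notin Z$, so some path $x,z,y$ has conductance at least $\mathsf K(x,y)/(2t)$. Hence $xy$ is not a $2t$-near-bridge.

**Running time.** Round $j$ returns at most $k|B_j|$ pivots, so $|B_{j+1}|\le|B_j|/2$. Build$(B)$ therefore has at most $\ell+1$ rounds and uses $O(|B|)$ oracle operations. In each round, a point owns at most one record and is a pivot in at most $2k$. Between updates there are at most $\ell+1$ batches. This gives the degree bound, and shows that a deletion makes $O(k\log^2n)$ requests.

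A batch of rank $i$ has at most $2^i$ points, and $N$ requests build $O(N/2^i)$ such batches. So a request costs $O(\log n)$ oracle operations and records, amortized. An update thus costs $O(k\log^3n)$ of each, and a record contributes at most $k$ pairs. ∎

## F A Dichotomy for Semialgebraic Kernels

We use the real RAM with constant-degree algebraic operations, as is usual in semialgebraic range searching.

**Theorem F.1 (Formal version of Theorem 2.3).** *Fix a semialgebraic kernel on a semialgebraic set $X\subseteq\mathbb R^d$, and fix $\delta>0$.*

- *If $s=\infty$, every dynamic sparsifier has expected amortized recourse and update time $\Omega(n)$.*
- *If $s<\infty$, there is a dynamic sparsifier with maximum degree and amortized recourse $\tilde O(\epsilon^{-2})$, and expected amortized update time $O(\epsilon^{-2}n^{1-1/d+\delta})$.*

**Fact F.2 ([AMS13]).** Fix $d$, $\delta>0$, and a bound on the number and degree of the polynomials defining a range. Any $n$ points in $\mathbb R^d$ can be preprocessed in expected time $O(n\log n)$ so that the points in a semialgebraic query range can be counted in time $O(n^{1-1/d+\delta})$.

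*Proof of Theorem F.1.* The first case is Theorem C.1. If $s=0$, the kernel is zero. Otherwise, by Theorem E.1, it suffices to implement the greedy rule of Section E.1 at cost $\tilde O(n^{1-1/d+\delta/2})$.

**Dynamic counting.** Apply the logarithmic method [BS80] to Fact F.2 with parameter $\delta/2$. Keep one structure for inserted points and one for deleted points, and subtract their counts. Rebuild both after every $n$ deletions. Updates take expected amortized time $\tilde O(1)$.

**Sampling.** Give each stored point a slot in $[n]$. Keep such a counter for each dyadic interval of slots, created when first needed. Descending through the intervals with probabilities proportional to the counts draws a uniform point of a range with $O(\log n)$ counting queries.

**One greedy step.** Given $x$, a set $Z$ with $|Z|\le s$, and $a\ge0$, consider the range
$$\{y\in X\setminus(Z\cup\{x\}):\ \mathsf K(x,y)>a\ \text{ and }\ \mathsf K(z,y)<\mathsf K(x,y)/s\text{ for all }z\in Z\}.$$
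By quantifier elimination, its complexity is bounded in terms of the kernel alone. Start with $a=0$. While the range contains a stored point, draw a uniform one $y$ and set $a=\mathsf K(x,y)$. Each draw at least halves the number of stored points in the range in expectation, so the expected number of draws is $O(\log n)$. The last point drawn is a heaviest eligible point. If none is drawn, no point is eligible.

A pivot query takes at most $s+1=O(1)$ such steps. The answers are always correct and the draws use fresh coins, as Definition 1.3 requires. ∎

**Remark F.3.** Polylogarithmic time for all kernels in the second case would solve Hopcroft's problem in near-linear time. Let $X$ consist of the points and lines of the plane. Give weight $1$ to any two points, any two lines, and any incident point and line, and weight $0$ to other pairs. Then $s\le2$, and a sparsifier of a set containing both types is connected exactly when there is an incidence.

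Particular kernels do have faster oracles. For a nonincreasing function of planar distance, the nearest points to $x$ in six $60^\circ$ wedges are $1$-pivots. Range trees equipped with the dynamic nearest neighbor structure of [Cha20a] find them at cost $\tilde O(1)$.

## G Optimal Update Time for Lipschitz Kernels

In this section $L$ and $\epsilon$ are constants and $\alpha\le\mathrm{poly}(n)$. The points lie in a known cube of $\mathbb R^d$, and at each time their pairwise distances lie in $[1,\alpha]$. The kernel is $f(\|x-y\|_2)$ and takes $O(d)$ time to evaluate. Here $f>0$ and
$$(r/r')^L\le f(r')/f(r)\le(r'/r)^L\qquad\text{for }1\le r\le r'\le\alpha.$$
This is the multiplicative Lipschitz condition of [ACSS20, CDJ+22]. Put $\Gamma=\max_{1\le r\le r'\le\alpha}f(r')/f(r)$.

**Theorem G.1 (Formal version of Theorem 2.4).**

- *Part 1. There is a dynamic sparsifier with $\tilde O(n)$ edges and expected amortized update time $\tilde O(d\min\{\Gamma,n\})$.*
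- *Part 2. If $d\ge C\log n$, every dynamic sparsifier has expected amortized recourse $\Omega(\min\{\Gamma,n\})$. Once $\min\{\Gamma,n\}$ exceeds a constant, this holds even if only moves are allowed.*

We use two known data structures.

**Fact G.2 ([Cha98, Cha02]).** Assume the usual bit operations for quadtrees. For points in a known cube of $\mathbb R^{d'}$, a deterministic structure supports insertions, deletions and $O(d'^{3/2})$-approximate nearest neighbor queries in time $\mathrm{poly}(d')\log n$.

**Fact G.3 ([ADK+16]).** Consider a graph on $n$ vertices with weight ratio $\mathrm{poly}(n)$ under oblivious edge updates. A $(1\pm\epsilon)$-spectral sparsifier with $\tilde O(n)$ edges can be maintained, with high probability, in expected amortized time $\tilde O(1)$.

*Proof of Part 1.* If $\Gamma\ge n$, apply Fact G.3 to $G(P)$ directly.

Otherwise, project the points to dimension $O(\log n)$ by a random linear map [JL84]. With high probability it preserves all distances in the update sequence within a factor $2$. Fact G.2 then returns a $c$-approximate nearest neighbor $z$ of any query $x$, with $c=O(\log^{3/2}n)$.

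Let $y\ne z$ be any stored point and put $r=\|x-y\|_2$. Both $\|x-z\|_2$ and $\|z-y\|_2$ are at most $(c+1)r$. At distances in $[1,r]$, the kernel is at least $f(r)/\Gamma$. At allowed distances in $[r,(c+1)r]$, it is at least $f(r)/(c+1)^L$. So $\{z\}$ is a set of $t$-pivots for
$$t=\max\{\Gamma,(c+1)^L\}=\tilde O(\Gamma).$$

Theorem E.1, with accuracy $\epsilon/3$, gives recourse $\tilde O(\Gamma)$ and update time $\tilde O(d\Gamma)$. These two bounds hold whether or not the projection succeeds. The nonzero multipliers lie in $[1/R,2^m]$, so the output has weight ratio $\mathrm{poly}(n)$. Pass its changes to an independent copy of Fact G.3, also with accuracy $\epsilon/3$, to reduce the size to $\tilde O(n)$. ∎

*Proof of Part 2.* Let $r\le r'$ attain $\Gamma$, and put $k=\min\{n-1,\lceil\Gamma/2^L\rceil\}$. We have $\kappa_{d-1}\ge n$. So we can place $y_1,\dots,y_k$ on a sphere of radius $r$ inside a hyperplane, with pairwise distances in $[r,2r]$. Place $x$ on the axis of this sphere, at distance $r'$ from every $y_i$.

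If $k\ge2$, then $\Gamma>2^L$, and hence $r'>2r$. So all distances lie in $[1,\alpha]$. For each $i$,
$$\sum_{j\ne i}\mathsf K(y_i,y_j)\le(k-1)2^Lf(r)<\Gamma f(r)=\mathsf K(x,y_i).$$
The star is therefore dominant. The update sequences of Section C.1 use only its points, and they force expected recourse $k/4$, or $(k-2)/4$ with moves alone. ∎
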